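\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Call}{\mathrm{Call}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eqdef}{:=}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Variance Reduction with Frozen Sampling:\\
Logarithmic Seeds are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized methods minimize a sum of $n$ smooth convex functions on $\R^d$ with
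$\tO(n+\sqrt{n\kappa})$ component gradients, where $\kappa$ is the condition number. Deterministic
methods need about $n\sqrt{\kappa}$. The arbitrary sampling theory of \citet{QQR} allows any
distribution for the minibatch, but it requires an independent draw in every iteration. We ask how
much of this randomness is needed. We give a method that visits the components in a periodic order
generated from a seed of $O_\delta(\log(d\kappa)+\log\log\frac1\epsilon)$ bits. It attains the
accelerated rate up to logarithms and a factor $\min\{n,\kappa\}^\delta$, for any $\delta>0$. A seed
longer by a factor $\log\kappa$ removes the polynomial loss. The seeds of earlier methods have
polynomial length. Conversely, if the order comes from $\log_2 d-O(\log\kappa+\log\log n)$ bits, then
accuracy $1/d$ costs $\Omega(n\sqrt\kappa)$ queries, even with proximal oracles and unlimited
randomness elsewhere in the method. For $n\gg d\gg\kappa$ the threshold is sharp: variance reduction
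becomes possible when the sampling can produce about $d$ different orders. Finally, we show that the
rate of SAGA is attainable, up to logarithms, with polylogarithmically many random bits in total.
\end{abstract}

\section{Introduction}

The subject of this paper is the composite finite-sum problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\; P(x)\eqdef f(x)+\psi(x),\qquad f\eqdef\sum_{i=1}^n\lambda_if_i .
\end{equation}
Each weight $\lambda_i$ is positive, each $f_i$ is convex and $L_i$-smooth, and $\psi$ is proper,
closed and convex. We assume that the solution set $\cX^*$ is nonempty and that $P$ has quadratic
growth \citep{NNG}:
\begin{equation}\label{eq:QG}
P(x)-P^*\ge\tfrac\mu2\dist(x,\cX^*)^2\qquad\text{for all }x\in\R^d .
\end{equation}
This holds if $f$ or $\psi$ is $\mu$-strongly convex. Put $\bar L\eqdef\sum_i\lambda_iL_i$ and
$\kappa\eqdef\bar L/\mu$. By decreasing $\mu$ we may assume $\kappa\ge2$.

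For $\epsilon\in(0,\frac12]$, a point $x$ is an \emph{$\epsilon$-solution} if
$\dist(x,\cX^*)^2\le\epsilon\dist(x^0,\cX^*)^2$. We count evaluations of the gradients $\nabla f_i$.
Arithmetic is exact, proximal steps on $\psi$ are free, and $\lambda_i,L_i,\mu$ are known. We write
$\log$ for $\log_2$, and $\tO$ hides logarithmic factors.

\subsection{Variance-reduced methods}

SAG \citep{SAG}, SDCA \citep{SDCA}, SVRG \citep{SVRG,XZ} and SAGA \citep{SAGA} converge linearly
while evaluating only a few components per step. The arbitrary sampling paradigm \citep{NSYNC,Quartz}
lets the minibatch be any random subset of $[n]$ that contains each index with positive probability.
\citet{QQR} brought SAGA into this paradigm by means of bias-correcting random vectors. With
importance sampling, their method SAGA-AS needs $O((n+\kappa)\log\frac1\epsilon)$ evaluations on
strongly convex problems. Acceleration lowers this to $\tO(n+\sqrt{n\kappa})$
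\citep{Catalyst,APP,Katyusha}.

\subsection{Randomness in sampling: the known and the unknown}

Some randomness is indispensable. \citet{WS} proved that in high dimension deterministic methods need
$\Omega(n\sqrt\kappa)$ evaluations, and that $n+\sqrt{n\kappa}$ is optimal for randomized ones, up to
logarithms. To our knowledge, it is not known how much randomness separates the two rates.

The analysis of SAGA-AS shows that little is needed within one iteration, since only second moments of
the minibatch estimator enter. Across iterations nothing is arbitrary: every minibatch must be
independent of the past. The reason is that the iterate depends on the earlier draws. Once these
determine the later ones, the estimator is no longer unbiased at the point where it is used. Even a
very weak dependence is hard to control, because accelerated methods can amplify perturbations
exponentially \citep{AK}.

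The closest earlier work is that of \citet{JKSW}. They reuse one sample across the subproblems of an
accelerated proximal point method, adding noise to each subproblem solution. At the optimal rate, their
sample still consists of $\tO(\min\{n,\kappa\})$ independent indices. We know of no method that
attains this rate with a seed of subpolynomial length.

\subsection{Contributions}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Gradient evaluations & Seed length of the sampling & Source\\
\midrule
Accelerated gradient & $\tO(n\sqrt\kappa)$ & $0$ & \citet{Nes}\\
SAGA-AS & $\tO(n+\kappa)$ & $\tO(n+\kappa)$ & \citet{QQR}\\
Sample reuse & $\tO(n+\sqrt{n\kappa})$ & $\tO(\min\{n,\kappa\})$ & \citet{JKSW}\\
\midrule
VR-FS & $\tO(n+\sqrt{n\kappa})$ & $O(\Lambda\log\kappa)$ & Theorem~\ref{th:seed}\\
VR-FS & $\tO(n+\min\{n,\kappa\}^\delta\sqrt{n\kappa})$ & $O_\delta(\Lambda)$ & Theorem~\ref{th:seed}\\
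One minibatch, large $n$ & $O(n\log\frac1\epsilon)$ & $\log d+O(\log\kappa+\log\log\frac d\epsilon)$
 & Theorem~\ref{th:one}\\
Any method, $\epsilon\le1/d$ & $\Omega(n\sqrt\kappa)$ & $\log d-O(\log\kappa+\log\log n)$
 & Theorem~\ref{th:lower}\\
\bottomrule
\end{tabular}
\caption{Complexity against seed length (Definition~\ref{def:process}). Here
$\Lambda=O(\log(d\kappa)+\log\log\frac2\epsilon)$. The last row is a lower bound.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} lists the results.

\paragraph{Frozen sampling.} We propose VR-FS (variance reduction with frozen sampling). It fixes a
hierarchy of minibatches at the start and then repeats the same sequence of indices. Suppose that
$\log\frac1\epsilon$ is at most polynomial in $d\kappa$. Then for each $\delta>0$ there is an explicit
list of $(d\kappa)^{O_\delta(1)}$ periodic orders, most of which give a nearly optimal rate on any
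given problem. The size of the list is bounded independently of $n$.

\paragraph{A threshold at the dimension.} A list with fewer than $d/\tO(\kappa^{3/2})$ orders gives
no speedup over deterministic methods at high accuracy, up to the factor $\log\frac1\epsilon$. Thus
the rates of variance reduction do not depend on the dimension, but the randomness they require does.
When $d$ exceeds a fixed power of $\kappa\log n$, the two bounds show that the right seed length is
$\Theta(\log d)$. When also $n\gg d$ and $\kappa=d^{o(1)}$, it is $(1+o(1))\log d$.

\paragraph{Total randomness.} VR-FS also uses random bits to round its iterates. With another choice
of parameters, all of its random bits together number polylogarithmically many, and its complexity is
$\tO(n(1+\kappa/n)^{1/2+\delta})$. Up to logarithms, this is at most the complexity of SAGA-AS.

\subsection{Brief review of the tools we borrow}

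Making a high-precision answer independent of its seed by a random shift and a truncation is due to
\citet{SZ}; see also \citet{HK}. \citet{JKSW} use additive noise for the same purpose. Pairwise
independent sampling from two field elements is due to \citet{CG}. Minimizing a gradient-corrected
subsample is the idea of DANE \citep{DANE}. We also use accelerated proximal point iterations
\citep{Catalyst,APP} and recursive regularization \citep{AZ18}. Nested minibatches appear in
\citet{SNVRG}, and our recursion resembles recursive preconditioning \citep{ST}. Our lower bound
follows \citet{WS} in two respects: the links of a chain ignore small differences, and each link is
withheld from the components about to be queried. What is new is a recursion that needs only a few
pairwise independent minibatches in all, and the resulting matching bounds on the seed length.

\section{The Algorithm}

\subsection{Sampling processes}

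We first extend the notion of a sampling from one iteration to a whole run.

\begin{definition}\label{def:process}
A \emph{sampling process} is a random sequence $(i_1,\dots,i_Q)$ of indices in $[n]$. Its law may
depend on $n,d,\lambda_i,L_i,\mu,\epsilon$, but not on the answers of the oracle. Its \emph{size} $M$
is the number of sequences of positive probability, and its \emph{seed length} is $\log M$. A method
\emph{follows} the process if its $t$-th query is to $f_{i_t}$. The query points may depend on all
earlier answers and on further randomness.
\end{definition}

SAGA-AS follows a process with any sampling, after its minibatches are listed one after another. If
the minibatches come from a pseudorandom generator with a $b$-bit seed, the size is at most $2^b$.

\subsection{Choosing the minibatches}

The first lemma builds importance sampling into the problem. From now on $L\eqdef2\bar L$, so that
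$L/\mu=2\kappa$.

\begin{lemma}\label{lm:group}
For every integer $1\le N\le2n$ there are convex $L$-smooth functions $g_1,\dots,g_N$ with
$f=\frac1N\sum_ag_a$. Each $g_a$ is an explicit nonnegative combination of at most $6n/N$ of the
$f_i$.
\end{lemma}

We always take $N$ to be a power of two. A \emph{batch} $B$ is a list of indices in $[N]$, possibly
with repetitions, whose length $|B|\le N$ is a power of two. Write
$g_B\eqdef\frac1{|B|}\sum_{a\in B}g_a$.

A \emph{key} is a string of $2\log N$ uniform bits. Given a key and a power of two $m$, we define the
\emph{$m$-subsample} of $B$. If $m\ge|B|$, it is $B$ itself. Otherwise label the positions of $B$ by
the field $\mathbb F$ with $|B|$ elements, and fix an additive subgroup $U\subset\mathbb F$ of size
$m$. Read $s,t\in\mathbb F$ from the key, and take the entries of $B$ at the positions $su+t$, for
$u\in U$.

\begin{lemma}\label{lm:sample}
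Let $B'$ be the $m$-subsample of $B$. For any fixed vectors $z_1,\dots,z_N$,
\[
\Exp\Big\|\frac1{|B'|}\sum_{a\in B'}z_a-\frac1{|B|}\sum_{a\in B}z_a\Big\|^2
\le\frac1m\cdot\frac1{|B|}\sum_{a\in B}\|z_a\|^2 .
\]
If $m<|B|$, then up to the order of its entries $B'$ takes at most $2|B|^2/m$ values.
\end{lemma}

For an anchor point $w$, we replace $g_B$ by the model
\begin{equation}\label{eq:model}
x\mapsto g_{B'}(x)+\langle\nabla g_B(w)-\nabla g_{B'}(w),x\rangle .
\end{equation}
Its gradient is the SAGA-AS estimator for the table of gradients at $w$. The bias-correcting weight of
a position is $|B|/|B'|$ times its multiplicity in $B'$. SAGA-AS takes one step with this estimator
and draws again. We keep $B'$ and minimize the regularized model.

\subsection{Tasks and rounding}

Fix regularization levels $\mu=\mu_0<\dots<\mu_{K-1}<L\le\mu_K$, an integer $\Lambda$, and
$Z\eqdef2^\Lambda$. A \emph{task of level $l$} is a triple $(B,c,y)$. It asks for the minimizer of
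\[
\Phi_{l,B,c}(x)\eqdef g_B(x)+\psi(x)+\tfrac{\mu_l}2\|x\|^2+\langle c,x\rangle ,
\]
starting from the point $y$. The proximal gradient operator of the task is
\[
\sT y\eqdef\arg\min_x\Big\{\langle\nabla g_B(y)+c,x\rangle+\tfrac L2\|x-y\|^2+\psi(x)
+\tfrac{\mu_l}2\|x\|^2\Big\}.
\]
A \emph{shift} is a uniform element $\sigma$ of $\{0,Z^{-2},2Z^{-2},\dots,1-Z^{-2}\}$. It takes
$2\Lambda$ bits. For a mesh $h>0$, define the rounding map coordinatewise by
$\sR_{h,\sigma}(x)_k\eqdef h(\lfloor x_k/h+\sigma\rfloor-\sigma)$.

\begin{lemma}\label{lm:round}
We have $\|\sR_{h,\sigma}(x)-x\|\le h\sqrt d$. If $x,x'$ are fixed and $\|x-x'\|\le hZ^{-2}$, then
$\Prob(\sR_{h,\sigma}(x)\ne\sR_{h,\sigma}(x'))\le dZ^{-2}$.
\end{lemma}

\subsection{VR-FS}

For $0\le j,l<K$ put
\begin{equation}\label{eq:params}
r_j\eqdef\frac{\mu_{j+1}}{\mu_j},\qquad
q_l\eqdef\sum_{j=l}^{K-1}\frac1{r_j},\qquad
T_j\eqdef\lceil9\Lambda\sqrt{r_j}\rceil,\qquad
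E_l\eqdef\Big\lceil\frac{12\Lambda}{\log(1/q_l)}\Big\rceil,\qquad E_K\eqdef6\Lambda .
\end{equation}
Let $m_j$ be the smallest power of two that is at least $64r_j^2L/\mu_j$. The method is stated in
Algorithms~\ref{alg:main} and~\ref{alg:call}.

\begin{algorithm}[t]
\caption{Variance Reduction with Frozen Sampling (VR-FS)}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Parameters:} $N$; levels $\mu_0,\dots,\mu_K$; precision $\Lambda$
\STATE {\bfseries Initialization:} Choose $x^0$. For each $l<K$ draw, once, a seed $\omega_l$ made of
independent keys $\mathrm{key}_{l,e,j}$ and shifts $\sigma_{l,e,j,t}$, for $e\le E_l$, $l\le j<K$ and
$t\le T_j$
\FOR{$k=0,1,2,\dots$}
\STATE Draw a new shift $\sigma$ and set $x^{k+1}=\Call_0\big((1,\dots,N),-\mu x^k,x^k;\sigma\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Call_l(B,c,y;\sigma)$, where $\sT$ is the operator of the task $(B,c,y)$}\label{alg:call}
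\begin{algorithmic}
\STATE $h=Z^{-2}\|y-\sT y\|$, \quad $w=\sT y$
\FOR{$e=1,\dots,E_l$ \quad (epochs)}
\STATE $u=w$, \quad $c'=c$, \quad compute $\nabla g_B(w)$
\FOR{$j=l,\dots,K-1$ \quad (empty if $l=K$)}
\STATE $B'=$ the $m_j$-subsample of $B$ given by $\mathrm{key}_{l,e,j}$
\STATE $\hat c=c'+\nabla g_B(w)-\nabla g_{B'}(w)$, \quad $u=v=w$
\FOR{$t=1,\dots,T_j$ \quad (accelerated proximal point loop)}
\STATE $z=(\sqrt{r_j}\,u+v)/(\sqrt{r_j}+1)$
\STATE $u'=\Call_{j+1}\big(B',\hat c-(\mu_{j+1}-\mu_j)z,z;\sigma_{l,e,j,t}\big)$
\STATE $v=u+\sqrt{r_j}\,(u'-u)$, \quad $u=u'$
\ENDFOR
\STATE $c'=c'-(\mu_{j+1}-\mu_j)u$
\ENDFOR
\STATE $w=\sT u$
\ENDFOR
\STATE {\bfseries Return} $\sR_{h,\sigma}(w)$ if $h>0$, and $y$ if $h=0$
\end{algorithmic}
\end{algorithm}

All calls of level $l$ use the same seed $\omega_l$, and all loops have fixed lengths. Hence the keys
alone determine the sequence of queried indices, and this sequence is the same in every outer
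iteration.

Three facts explain the design. First, a subsample of size $m_j$ gives a good model of a task with
condition number $L/\mu_j$, and pairwise independence is enough for this. Second, passing to the next
level multiplies the number of calls by about $\sqrt{r_j}$ but divides the condition number by $r_j$.
The surplus pays for solving every task to high precision. It also lets $r_j$ grow doubly
exponentially, so that few levels are needed. Third, after rounding, a call almost always returns the
rounded \emph{exact} minimizer. That point carries no information about the seeds used to find it, so
they can be used again.

\section{Analysis of the Method}

\subsection{Main result}

Put $G\eqdef300\Lambda^2$.

\begin{theorem}\label{th:main}
Suppose $q_0\le\frac14$ and $Z\ge\max\{d,16\mu_K/\mu\}$. Run VR-FS for
$k=\lceil2\log\frac1\epsilon\rceil$ outer iterations. Then it evaluates the gradients $\nabla g_a$ at
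most
\begin{equation}\label{eq:W}
W\eqdef6k\Lambda\Big(4N+\sum_{l=0}^{K-1}\min\{N,m_l\}\,G^{l+1}\sqrt{\mu_{l+1}/\mu}\Big)
\end{equation}
times, and $x^k$ is an $\epsilon$-solution with probability at least $1-2W/Z$. The method follows a
sampling process of seed length at most $2K\log N\sum_{l<K}E_l$.
\end{theorem}

The proof compares each call with an idealized run, in which all subcalls return rounded exact
minimizers. In that run the tasks are independent of the seeds that will be used to solve them.

\subsection{Short seeds}

From now on
\begin{equation}\label{eq:Lambda}
\Lambda=\big\lceil C\log\big(d\kappa\log\tfrac2\epsilon\big)\big\rceil
\end{equation}
for a sufficiently large constant $C$.

\begin{theorem}\label{th:seed}
There is an absolute constant $C$ for which the following holds. Let $G^4\le r\le\max\{G^4,\kappa\}$
and $\varrho\eqdef1+\log\min\{n,\kappa\}/\log r$. With suitable $N$ and levels, VR-FS returns an
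$\epsilon$-solution with probability at least $9/10$. It uses
\[
O\big((\Lambda n+r^3\sqrt{n\kappa})\log\tfrac1\epsilon\big)
\]
evaluations of the $\nabla f_i$, and its seed length is $O(\Lambda\varrho\log(2\varrho))$. In
particular:
\begin{itemize}
\item[(i)] for every $\delta\in(0,1]$, seed length $O(\frac1\delta\log\frac2\delta\cdot\Lambda)$ gives
complexity $\tO(n+\min\{n,\kappa\}^\delta\sqrt{n\kappa})$;
\item[(ii)] seed length $O(\Lambda\log\kappa)$ gives complexity $\tO(n+\sqrt{n\kappa})$.
\end{itemize}
\end{theorem}

If $n\ge\kappa^{1+2\delta}$, the complexity in (i) is $\tO(n)$, so there is no polynomial loss.

\subsection{Counting all random bits}

The seed length does not include the shifts, which do not affect the order of the queries. The next
result counts them too.

\begin{theorem}\label{th:total}
Fix $\delta\in(0,\frac14]$, and let $C$ in \eqref{eq:Lambda} be large enough in terms of $\delta$.
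With suitable $N$ and levels, VR-FS returns an $\epsilon$-solution with probability at least $9/10$.
It uses
\[
\Lambda^{O(1/\delta)}\,n\,(1+\kappa/n)^{1/2+\delta}\log\tfrac1\epsilon
\]
evaluations of the $\nabla f_i$, and $\Lambda^{O(1/\delta)}+O(\Lambda\log\frac1\epsilon)$ random bits
in total.
\end{theorem}

For $\delta=\frac14$ we have $n(1+\kappa/n)^{3/4}\le n+\kappa$. So VR-FS matches SAGA-AS with
importance sampling, up to logarithms, with exponentially fewer random bits. The powers of $\Lambda$
are large, and we make no claim about practical speed.

\section{Analysis of the Threshold}

\subsection{Short lists give no speedup}

In the lower bound, a query $(i,x,\alpha)$ returns $f_i(x)$, $\nabla f_i(x)$ and
$\operatorname{prox}_{\alpha f_i}(x)$. It therefore also covers dual methods that access $f_i^*$
through proximal steps.

\begin{theorem}\label{th:lower}
Let $n\ge2$ and $\kappa\ge576$. Put
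\[
H\eqdef2\lfloor\sqrt\kappa/24\rfloor,\qquad
d_0\eqdef H+\lceil128H^3\ln(40nH^2)\rceil=O(\kappa^{3/2}\log(n\kappa)).
\]
Let $q$ be a positive integer with $q\le d/d_0$ and $q<1/(32\epsilon)$. Suppose a method follows a
sampling process of size $M$ and makes at most
\[
\frac H2\Big\lfloor\frac{n}{2\lceil M/q\rceil}\Big\rfloor
\]
queries. Then there is an instance with $\lambda_i=1/n$, $L_i=\kappa\mu$, $\psi=\frac\mu2\|\cdot\|^2$
and $x^0=0$ on which it returns an $\epsilon$-solution with probability at most $1/20$.
\end{theorem}

For $d\ge d_0$ and $\epsilon\le1/d$ we can take $q=\lfloor d/d_0\rfloor$. Every process of size
$M\le d/d_0$ then needs $\Omega(n\sqrt\kappa)$ queries. In particular, this applies to SAGA-AS, with
any sampling and any bias-correcting random vector, when it is driven by a generator with at most
$\log(d/d_0)$ bits.

Suppose now that $d\ge d_0^2$ and $2^{-d}\le\epsilon\le1/d$. Then $\Lambda=O(\log d)$. Seeds of
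$\frac12\log d$ bits leave the complexity at $\Omega(n\sqrt\kappa)$, whereas by
Theorem~\ref{th:seed}(i) seeds of $O_\delta(\log d)$ bits give nearly the full speedup.

\subsection{A single minibatch when \texorpdfstring{$n\gg d$}{n >> d}}

The regime $n\gg d$ is the one of main interest in \citet{QQR}. There we can also identify the leading
constant.

\begin{theorem}\label{th:one}
Let $\ell\eqdef\log(d\kappa/\epsilon)$, and suppose $n\ge C'd\kappa^5\ell^3$ for a sufficiently large
absolute constant $C'$. There is a method that returns an $\epsilon$-solution with probability at
least $9/10$ after $O(n\log\frac1\epsilon)$ evaluations. It alternates full passes with passes over
one minibatch, which is drawn once. Its sampling process has size $O(d\kappa^5\ell^4)$.
\end{theorem}

Let $\kappa$, $\log n$ and $\log\frac1\epsilon$ be $d^{o(1)}$, with $\epsilon\le1/d$ and
$n\ge d^{1+\Omega(1)}$. Theorems~\ref{th:lower} and~\ref{th:one} show that the complexity drops from
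$\Omega(n\sqrt\kappa)$ to $O(n\log\frac1\epsilon)$ as the size of the process grows from $d^{1-o(1)}$
to $d^{1+o(1)}$.

\subsection{What remains open}

We do not know whether the factor $\log\kappa$ in Theorem~\ref{th:seed}(ii) can be removed while
keeping only logarithmic losses in the rate. Our lower bound requires $d\ge d_0$, and it does not
cover methods that choose indices by looking at the oracle's answers. When $d$ is far larger than
$1/\epsilon$, it gives $\log\frac1\epsilon$ in place of $\log d$, and we do not know which is correct.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2017)]{Katyusha} Z.~Allen-Zhu. Katyusha: the first direct acceleration of
stochastic gradient methods. \emph{STOC}, 2017.
\bibitem[Allen-Zhu(2018)]{AZ18} Z.~Allen-Zhu. How to make the gradients small stochastically.
\emph{NeurIPS}, 2018.
\bibitem[Attia and Koren(2021)]{AK} A.~Attia and T.~Koren. Algorithmic instabilities of accelerated
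gradient descent. \emph{NeurIPS}, 2021.
\bibitem[Ball(1997)]{Ball} K.~Ball. An elementary introduction to modern convex geometry. In
\emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem[Chor and Goldreich(1989)]{CG} B.~Chor and O.~Goldreich. On the power of two-point based
sampling. \emph{J. Complexity}, 5, 1989.
\bibitem[Defazio et~al.(2014)]{SAGA} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: a fast
incremental gradient method with support for non-strongly convex composite objectives. \emph{NeurIPS},
2014.
\bibitem[Frostig et~al.(2015)]{APP} R.~Frostig, R.~Ge, S.~Kakade, and A.~Sidford. Un-regularizing:
approximate proximal point and faster stochastic algorithms for empirical risk minimization.
\emph{ICML}, 2015.
\bibitem[Hoza and Klivans(2018)]{HK} W.~Hoza and A.~Klivans. Preserving randomness for adaptive
algorithms. \emph{RANDOM}, 2018.
\bibitem[Jin et~al.(2025)]{JKSW} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Reusing samples in
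variance reduction. arXiv:2509.02526, 2025.
\bibitem[Johnson and Zhang(2013)]{SVRG} R.~Johnson and T.~Zhang. Accelerating stochastic gradient
descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem[Lin et~al.(2015)]{Catalyst} H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for
first-order optimization. \emph{NeurIPS}, 2015.
\bibitem[Necoara et~al.(2019)]{NNG} I.~Necoara, Yu.~Nesterov, and F.~Glineur. Linear convergence of
first order methods for non-strongly convex optimization. \emph{Math. Program.}, 175, 2019.
\bibitem[Nesterov(2013)]{Nes} Yu.~Nesterov. Gradient methods for minimizing composite functions.
\emph{Math. Program.}, 140, 2013.
\bibitem[Qian et~al.(2019)]{QQR} X.~Qian, Z.~Qu, and P.~Richt\'arik. SAGA with arbitrary sampling.
\emph{ICML}, 2019.
\bibitem[Qu et~al.(2015)]{Quartz} Z.~Qu, P.~Richt\'arik, and T.~Zhang. Quartz: randomized dual
coordinate ascent with arbitrary sampling. \emph{NeurIPS}, 2015.
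\bibitem[Richt\'arik and Tak\'a\v{c}(2016)]{NSYNC} P.~Richt\'arik and M.~Tak\'a\v{c}. On optimal
probabilities in stochastic coordinate descent methods. \emph{Optim. Lett.}, 10, 2016.
\bibitem[Saks and Zhou(1999)]{SZ} M.~Saks and S.~Zhou.
$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput. Syst. Sci.}, 58, 1999.
\bibitem[Schmidt et~al.(2017)]{SAG} M.~Schmidt, N.~Le~Roux, and F.~Bach. Minimizing finite sums with
the stochastic average gradient. \emph{Math. Program.}, 162, 2017.
\bibitem[Shalev-Shwartz and Zhang(2013)]{SDCA} S.~Shalev-Shwartz and T.~Zhang. Stochastic dual
coordinate ascent methods for regularized loss minimization. \emph{JMLR}, 14, 2013.
\bibitem[Shamir et~al.(2014)]{DANE} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient
distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem[Spielman and Teng(2014)]{ST} D.~Spielman and S.-H.~Teng. Nearly linear time algorithms for
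preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal.
Appl.}, 35, 2014.
\bibitem[Woodworth and Srebro(2016)]{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for
optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[Xiao and Zhang(2014)]{XZ} L.~Xiao and T.~Zhang. A proximal stochastic gradient method with
progressive variance reduction. \emph{SIAM J. Optim.}, 24, 2014.
\bibitem[Zhou et~al.(2018)]{SNVRG} D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for
nonconvex optimization. \emph{NeurIPS}, 2018.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proofs of Lemmas~\ref{lm:group}, \ref{lm:sample} and~\ref{lm:round}}

\subsection{Proof of Lemma~\ref{lm:group}}

Split $[0,1]$ into intervals $J_1,\dots,J_n$ of lengths
$p_i=\frac12(\frac1n+\frac{\lambda_iL_i}{\bar L})$. Split it also into $N$ equal intervals
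$I_1,\dots,I_N$. Define
\[
g_a\eqdef N\sum_i\frac{|I_a\cap J_i|}{p_i}\lambda_if_i .
\]
These functions are convex and average to $f$. Since $\lambda_iL_i/p_i\le2\bar L$, each of them is
$L$-smooth. Since $p_i\ge\frac1{2n}$, the interval $I_a$ overlaps at most $2n/N+2\le6n/N$ of the $J_i$
in positive length. \qed

\subsection{Proof of Lemma~\ref{lm:sample}}

If $m\ge|B|$, the left-hand side is zero. Otherwise, for $u\ne u'$ the map
$(s,t)\mapsto(su+t,su'+t)$ is a bijection of $\mathbb F^2$. So the $m$ positions are uniform and
pairwise independent, and the cross terms in the variance vanish. For $s\ne0$, the positions form one
of the $|B|/m$ cosets of $sU$. For $s=0$, they all equal $t$. This gives at most
$|B|^2/m+|B|\le2|B|^2/m$ values. \qed

\subsection{Proof of Lemma~\ref{lm:round}}

Rounding moves each coordinate by less than $h$. Now fix a coordinate $k$, and say $x_k\le x'_k$. The
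two roundings differ there only if $x_k/h<i-\sigma\le x'_k/h$ for some integer $i$. The interval
$(x_k/h,x'_k/h]$ has length at most $Z^{-2}$, so it contains at most one multiple of $Z^{-2}$. That
multiple determines $\sigma$. A union bound over the coordinates completes the proof. \qed

\section{Upper Bounds: Proofs of Theorems~\ref{th:main}, \ref{th:seed} and~\ref{th:total}}

\subsection{Lemmas}

The first two lemmas are standard.

\begin{lemma}\label{lm:basic}
Consider a task of level $l$ with batch $B$, objective $\Phi$ and minimizer $x^*$. For all $x,y$:
\begin{itemize}
\item[(a)] $\|\sT y-x^*\|\le\frac{L}{L+\mu_l}\|y-x^*\|$, and hence
$\frac1{1+2\kappa}\|y-x^*\|\le\|y-\sT y\|\le2\|y-x^*\|$;
\item[(b)] $\Phi(\sT y)\le\Phi(x)+\frac L2\|x-y\|^2$;
\item[(c)] each of $\frac\mu2\|x-x^*\|^2$ and
$\frac1{2L|B|}\sum_{a\in B}\|\nabla g_a(x)-\nabla g_a(x^*)\|^2$ is at most $\Phi(x)-\Phi(x^*)$.
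\end{itemize}
\end{lemma}

\begin{proof}
(a) The operator $\sT$ fixes $x^*$. It is a nonexpansive gradient step followed by the proximal map,
with stepsize $1/L$, of a $\mu_l$-strongly convex function.

(b) Up to a constant, $\sT y$ minimizes a function that lies between $\Phi$ and
$\Phi+\frac L2\|\cdot-y\|^2$.

(c) The first bound is strong convexity. For the second, average the inequalities
\[
\tfrac1{2L}\|\nabla g_a(x)-\nabla g_a(x^*)\|^2\le g_a(x)-g_a(x^*)-\langle\nabla g_a(x^*),x-x^*\rangle
\]
over $a\in B$, and use $-\nabla g_B(x^*)\in\partial(\Phi-g_B)(x^*)$.
\end{proof}

\begin{lemma}\label{lm:prox}
Let $y^+$ minimize $P+\frac\mu2\|\cdot-y\|^2$. Then
$2\dist(y^+,\cX^*)^2+\|y^+-y\|^2\le\dist(y,\cX^*)^2$.
\end{lemma}

\begin{proof}
Let $\bar y$ be the projection of $y$ onto $\cX^*$. Strong convexity gives
\[
P(y^+)-P^*+\tfrac\mu2\|y^+-y\|^2+\tfrac\mu2\|y^+-\bar y\|^2\le\tfrac\mu2\|y-\bar y\|^2 .
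\]
Now apply \eqref{eq:QG} at $y^+$.
\end{proof}

For the remaining lemmas we assume the hypotheses of Theorem~\ref{th:main}. They imply $Z\ge16r_j$,
$Z\ge32\kappa\ge64$ and $E_l\le6\Lambda$.

Consider a call on the task $(B,c,y)$ with minimizer $x^*$. Its \emph{ideal value} is
$\sR_{h,\sigma}(x^*)$ if $h>0$. If $h=0$, then $y=x^*$, and the ideal value is $y$. The mesh $h$
depends only on the task, so the ideal value depends only on the task and on $\sigma$. By
Lemmas~\ref{lm:round} and~\ref{lm:basic}(a), for every $\sigma$,
\begin{equation}\label{eq:ideal}
\|\text{ideal value}-x^*\|\le2\sqrt d\,Z^{-2}\|y-x^*\|\le Z^{-1}\|y-x^*\| .
\end{equation}
The \emph{ideal run} of a call executes Algorithm~\ref{alg:call} with each subcall replaced by its
ideal value. Before its last line, the ideal run of a level-$l$ call depends only on the task and on
$\omega_l$.

\begin{lemma}\label{lm:app}
In an ideal run, consider one execution of the loop over $t$, and let $\hat x$ minimize
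$\Phi_{j,B',\hat c}$. Whatever the shifts are, the loop ends with $\|u-\hat x\|\le Z^{-2}\|w-\hat x\|$.
\end{lemma}

\begin{proof}
Write $r=r_j$, $\alpha=r^{-1/2}$ and $\beta=\mu_{j+1}-\mu_j$. Let
\[
F(z)\eqdef\tfrac1\beta\Big(\min_x\big\{\Phi_{j,B',\hat c}(x)+\tfrac\beta2\|x-z\|^2\big\}
-\Phi_{j,B',\hat c}(\hat x)\Big).
\]
This rescaled Moreau envelope is $1$-smooth and strongly convex with constant
$\mu_j/(\mu_j+\beta)=\alpha^2$. Its minimum value is $0$, attained at $\hat x$. The task passed to the
subcall at $z$ has minimizer $u^+\eqdef z-\nabla F(z)$. Consider the Lyapunov function
\[
\Psi(u,v)\eqdef2F(u)+\alpha^2\|v-\hat x\|^2 .
\]

We first treat the exact step, which leads to $u^+$ and $v^+\eqdef u+\sqrt r(u^+-u)$. Put
$g=\nabla F(z)$ and $\bar v=(1-\alpha)v+\alpha z$. The definition of $z$ gives
\[
v^+=\bar v-g/\alpha,\qquad\alpha(\bar v-\hat x)=\alpha(z-\hat x)+(1-\alpha)(z-u).
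\]
Smoothness gives $2F(u^+)\le2F(z)-\|g\|^2$. Therefore
\begin{align*}
\Psi(u^+,v^+)&\le2F(z)-2\alpha\langle g,z-\hat x\rangle-2(1-\alpha)\langle g,z-u\rangle
+\alpha^2\|\bar v-\hat x\|^2\\
&\le2(1-\alpha)F(u)-\alpha^3\|z-\hat x\|^2+\alpha^2\|\bar v-\hat x\|^2
\;\le\;(1-\alpha)\Psi(u,v).
\end{align*}
The second inequality uses the strong convexity of $F$, and the third uses the convexity of
$\|\cdot\|^2$.

The ideal run moves to $(u^++\xi,\,v^++\sqrt r\,\xi)$, where $\xi$ is the error of the ideal value.
Since $F$ is nonnegative and $1$-smooth, $\|\nabla F\|^2\le2F$, so $\sqrt{2F}$ is $1$-Lipschitz. Hence
the error increases $\sqrt\Psi$ by at most $\sqrt2\|\xi\|$. Both $u$ and $v$ lie within
$\sqrt{r\Psi(u,v)}$ of $\hat x$, and so does $z$. By \eqref{eq:ideal},
\[
\|\xi\|\le\|g\|/Z\le\|z-\hat x\|/Z\le\sqrt{r\Psi(u,v)}/Z .
\]
Each step thus multiplies $\sqrt\Psi$ by at most $1-\alpha/2+\sqrt{2r}/Z\le1-\alpha/4$. Initially
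$\Psi\le2\|w-\hat x\|^2$. After $T_j$ steps,
\[
\|u-\hat x\|\le\sqrt{2r}\,e^{-9\Lambda/4}\|w-\hat x\|\le\sqrt{2r}\,Z^{-3}\|w-\hat x\|
\le Z^{-2}\|w-\hat x\|.\qedhere
\]
\end{proof}

The next lemma shows that one epoch contracts the objective gap.

\begin{lemma}\label{lm:epoch}
Fix a task of level $l<K$ with objective $\Phi$, minimizer $x^*$ and minimum $\Phi^*$. In its ideal
run, let $w$ and $w^+$ be the points at the start and at the end of an epoch. Conditionally on the keys
and shifts of the earlier epochs,
\[
\Exp[\Phi(w^+)-\Phi^*]\le q_l(\Phi(w)-\Phi^*).
\]
\end{lemma}

\begin{proof}
Let $u_j$ be the value of $u$ after the loop over $t$ for the index $j$. Define
\[
\Phi_l\eqdef\Phi,\qquad\Phi_{j+1}\eqdef\Phi_j+\tfrac{\mu_{j+1}-\mu_j}2\|\cdot-u_j\|^2,\qquad
x_j^*\eqdef\arg\min\Phi_j .
\]
When the index $j$ is processed, $\Phi_j$ equals $\Phi_{j,B,c'}$ up to a constant. The function
$\Phi_{j,B',\hat c}$ is obtained from $\Phi_{j,B,c'}$ by replacing $g_B$ with the model
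\eqref{eq:model}. Call its minimizer $\hat x_j$. Set
\[
D_l\eqdef\Phi(w)-\Phi^*,\qquad D_{j+1}\eqdef D_j+\tfrac{\mu_{j+1}}2\|u_j-x_j^*\|^2 .
\]
Evaluating $\Phi_{j+1}$ at $x_j^*$ shows that $\min\Phi_{j+1}\le\min\Phi_j+D_{j+1}-D_j$. As
$\Phi\le\Phi_j$, we get
\begin{equation}\label{eq:Dj}
\Phi(x_j^*)-\Phi^*\le D_j-D_l .
\end{equation}
Apply Lemma~\ref{lm:basic}(c) at $w$ and at $x_j^*$, and use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. This
gives
\begin{equation}\label{eq:two}
\|w-x_j^*\|^2\le\frac{4D_j}\mu,\qquad
\frac1{|B|}\sum_{a\in B}\|\nabla g_a(x_j^*)-\nabla g_a(w)\|^2\le4LD_j .
\end{equation}

Let $\Exp_j$ denote the expectation conditional on all keys and shifts used before the index $j$ of
this epoch. Under this conditioning $x_j^*$ and $D_j$ are fixed, and the key for $j$ is uniform. The
vector
\[
\big(\nabla g_{B'}(x_j^*)-\nabla g_{B'}(w)\big)-\big(\nabla g_B(x_j^*)-\nabla g_B(w)\big)
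\]
is a subgradient at $x_j^*$ of the $\mu_j$-strongly convex function $\Phi_{j,B',\hat c}$. By
Lemma~\ref{lm:sample} and \eqref{eq:two},
\[
\Exp_j\|\hat x_j-x_j^*\|^2\le\frac{4LD_j}{m_j\mu_j^2}.
\]
Lemma~\ref{lm:app} gives $\|u_j-x_j^*\|\le(1+Z^{-2})\|\hat x_j-x_j^*\|+Z^{-2}\|w-x_j^*\|$. By
Minkowski's inequality,
\[
\sqrt{\Exp_j[D_{j+1}-D_j]}\le
\Big((1+Z^{-2})\sqrt{\frac{2r_jL}{m_j\mu_j}}+Z^{-2}\sqrt{\frac{2\mu_{j+1}}\mu}\Big)\sqrt{D_j}.
\]
The first term in the bracket is at most $1/(4\sqrt{r_j})$, by the choice of $m_j$. The second is at
most $1/Z\le1/(4\sqrt{r_j})$. Hence $\Exp_jD_{j+1}\le(1+\frac1{4r_j})D_j$, and so
$\Exp D_K\le e^{q_l/4}D_l\le(1+q_l)D_l$.

Finally, $w^+=\sT u_{K-1}$ and $L\le\mu_K$. Lemma~\ref{lm:basic}(b) and \eqref{eq:Dj} give
\[
\Phi(w^+)-\Phi^*\le\Phi(x_{K-1}^*)-\Phi^*+\tfrac L2\|u_{K-1}-x_{K-1}^*\|^2\le D_K-D_l.\qedhere
\]
\end{proof}

We can now justify the reuse of seeds. Let $\nu_l$ be the number of calls made during one call of
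level $l$, at all depths and including the call itself.

\begin{lemma}\label{lm:reuse}
For every fixed task of level $l$, the call returns its ideal value with probability at least
$1-2\nu_l/Z$. The probability is over the independent variables $\sigma,\omega_l,\dots,\omega_{K-1}$.
\end{lemma}

\begin{proof}
We use downward induction on $l$. If $h=0$ there is nothing to prove, so let $h>0$. Let $\tilde w$ be
the final value of $w$ in the ideal run.

\emph{The ideal run is accurate.} Suppose $l<K$. By Lemma~\ref{lm:basic}(b), the gap before the first
epoch is at most $\frac L2\|y-x^*\|^2$. Lemma~\ref{lm:epoch} and the bound $q_l^{E_l}\le Z^{-12}$ give
\[
\Exp\|\tilde w-x^*\|^2\le2\kappa Z^{-12}\|y-x^*\|^2\le Z^{-11}\|y-x^*\|^2 .
\]
For $l=K$ the same bound holds, because $\sT$ halves the distance to $x^*$ and $E_K=6\Lambda$. By
Markov's inequality and Lemma~\ref{lm:basic}(a), with probability at least $1-1/Z$,
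\[
\|\tilde w-x^*\|\le Z^{-5}\|y-x^*\|\le hZ^{-2}.
\]
The shift $\sigma$ is independent of $\tilde w$. By Lemma~\ref{lm:round}, $\sR_{h,\sigma}(\tilde w)$
differs from the ideal value with probability at most $1/Z+d/Z^2\le2/Z$.

\emph{The real run agrees with the ideal run.} Consider the $s$-th subcall of the ideal run, and let
$l'>l$ be its level. Its task is a function of the keys in $\omega_l$ and of the shifts of the first
$s-1$ subcalls. So the task is independent of the shift of the $s$-th subcall and of
$\omega_{l'},\dots,\omega_{K-1}$. By the induction hypothesis, the real procedure applied to this task
misses its ideal value with probability at most $2\nu_{l'}/Z$.

If no such miss occurs for any $s$, then by induction on $s$ the two runs issue the same tasks and
receive the same answers. In that case the real run ends with $w=\tilde w$. The numbers $\nu_{l'}$ of
the subcalls add up to $\nu_l-1$. The total failure probability is therefore at most
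$2/Z+2(\nu_l-1)/Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{Cost.} Put $E=6\Lambda$ and $\bar m_j=\min\{N,m_j\}$. Let $C_l(m)$ be the largest number of
evaluations made by a level-$l$ call on a batch of length at most $m$. The first line of
Algorithm~\ref{alg:call} costs at most $2m$. Each epoch costs at most $2m+V_l$, where
\[
V_l\eqdef\sum_{j=l}^{K-1}\big(\bar m_j+T_jC_{j+1}(\bar m_j)\big),\qquad V_K=0 .
\]
Hence $C_l(m)\le E(4m+V_l)$. Since $T_l\le10\Lambda\sqrt{r_l}$,
\[
V_l\le V_{l+1}+\bar m_l+ET_l(4\bar m_l+V_{l+1})\le5ET_l(\bar m_l+V_{l+1})
\le G\sqrt{r_l}\,(\bar m_l+V_{l+1}).
\]
Unrolling this gives $V_0\le\sum_l\bar m_lG^{l+1}\sqrt{\mu_{l+1}/\mu}$. Thus $kC_0(N)\le W$.

\paragraph{Accuracy.} Consider the outer iteration with each call replaced by its ideal value. The task
at a point $y$ has the minimizer $y^+$ of Lemma~\ref{lm:prox}. By that lemma and \eqref{eq:ideal}, each
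step multiplies $\dist(\cdot,\cX^*)^2$ by at most $(2^{-1/2}+1/Z)^2\le2^{-1/2}$. So the $k$-th ideal
iterate is an $\epsilon$-solution.

Each ideal iterate depends only on the earlier outer shifts. As in the proof of Lemma~\ref{lm:reuse},
the real and ideal iterates all coincide with probability at least $1-2k\nu_0/Z$. Every call makes at
least one evaluation of its own, so $k\nu_0\le W$.

\paragraph{Seed length.} The index sequence is a function of the keys. There are at most
$K\sum_{l<K}E_l$ keys, each of $2\log N$ bits. \qed

\subsection{Proof of Theorem~\ref{th:seed}}

\paragraph{Parameters.} Let $N$ be the smallest power of two that is at least $\min\{n,r^6\kappa\}$.
Write $\kappa_l\eqdef L/\mu_l$, so that $\kappa_0=2\kappa$. Choose
\[
r_0=r\max\{1,\kappa_0/N\},\qquad r_l=r^{(13/12)^{l-1}}\quad(l\ge1),
\]
and let $K$ be the first index with $\mu_K\ge L$. Then $\kappa_1=\min\{\kappa_0,N\}/r$. For $l\ge1$ we
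have $\kappa_l=\kappa_1/\Pi_l$, where
\[
\Pi_l\eqdef r_1\cdots r_{l-1}=(r_l/r)^{12}.
\]
If $K\ge2$, then $\Pi_{K-1}<\kappa_1\le2\min\{n,\kappa\}$. In all cases it follows that
$K=O(\log(2\varrho))$ and $r_{K-1}\le2\kappa r$. Hence $\mu_K/\mu\le4\kappa^2r$.

Since $r\ge300^4$, we have $r_{l+1}\ge4r_l$ for $l\ge1$. Thus $q_0\le3/r\le\frac14$, and
$q_l\le2/r_l$ for $l\ge1$.

\paragraph{Cost.} For $l<K$ we have $m_l\le128r_l^2\kappa_l$. Consider the term $l=0$ of the sum in
\eqref{eq:W}. If $N\le\kappa_0$, it is at most $G\sqrt{rN\kappa_0}$. Otherwise $r_0=r$, and it is at
most $\sqrt{Nm_0}\,G\sqrt r\le12Gr^{3/2}\sqrt{N\kappa_0}$.

For $l\ge1$ we use $G^{l-1}\le\Pi_l^{1/4}$ and $\kappa_1\le N/r$. The term $l$ is at most
\[
128\,G^{l+1}r_l^{5/2}\sqrt{\kappa_0\kappa_l}
\le128\,G^2r_l^{5/2}\,\Pi_l^{-1/4}\sqrt{N\kappa_0/r}
=128\,G^2r^{5/2}r_l^{-1/2}\sqrt{N\kappa_0}.
\]
These terms sum to at most $256\,G^2r^2\sqrt{N\kappa_0}$. As $\Lambda G^2\le r$, we obtain
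\[
W=O\big(k(\Lambda N+r^3\sqrt{N\kappa})\big).
\]
By Lemma~\ref{lm:group}, the number of evaluations of the $\nabla f_i$ is at most
$6nW/N=O(k(\Lambda n+r^3n\sqrt{\kappa/N}))$. The choice of $N$ gives
$r^3n\sqrt{\kappa/N}\le\max\{n,r^3\sqrt{n\kappa}\}$, which proves the stated complexity.

\paragraph{Success probability.} We have $r\le G^4\kappa$ and $N\le2r^6\kappa$. So both $W/k$ and
$\mu_K/\mu$ are at most $(\kappa\Lambda)^{C_0}$, for an absolute constant $C_0$ that does not depend
on $C$. For $C$ large enough, \eqref{eq:Lambda} gives $2^\Lambda\ge\max\{d,16\mu_K/\mu,20W\}$.
Theorem~\ref{th:main} then applies, with failure probability at most $1/10$.

\paragraph{Seed length.} The bounds on $q_l$ give $\log(1/q_l)\ge\frac12\log r_{\max\{l,1\}}$, and
these logarithms grow geometrically. Moreover $K=O(\varrho)=O(\Lambda/\log r)$. Hence
$\sum_{l<K}E_l=O(\Lambda/\log r)$. Finally $\log N=O(\varrho\log r)$. So the seed length is
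$O(\Lambda\varrho\log(2\varrho))$.

For (i), take $r=\max\{G^4,\min\{n,\kappa\}^{\delta/3}\}$, which gives $\varrho\le1+3/\delta$. For
(ii), take $r=G^4$. If $\varrho\le2$, the seed length is $O(\Lambda)$. Otherwise
$\varrho=O(\log\kappa/\log\Lambda)$ and $\log(2\varrho)=O(\log\Lambda)$, so it is
$O(\Lambda\log\kappa)$. \qed

\subsection{Proof of Theorem~\ref{th:total}}

Let $N$ be the smallest power of two that is at least $\min\{n,\kappa\}$. Take
$r_l=r\eqdef G^{1/\delta}$ for all $l$, and again write $\kappa_l=L/\mu_l$. Then $K\le\Lambda$,
$q_0=K/r\le\frac14$ and $\mu_K/\mu\le2\kappa r$.

The term $l$ of the sum in \eqref{eq:W} equals $\min\{N,m_l\}\,r^{(l+1)(1/2+\delta)}$. This is at most
\[
128r^3\min\{N,\kappa_l\}(\kappa_0/\kappa_l)^{1/2+\delta}
\le128r^3N^{1/2-\delta}\kappa_0^{1/2+\delta}.
\]
Summing over $l$, multiplying by $6n/N$, and using $\kappa/N\le1+\kappa/n$ gives the stated
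complexity. Since $W\le k\kappa\Lambda^{O(1/\delta)}$, we have $Z\ge\max\{d,16\mu_K/\mu,20W\}$ once
$C$ is large enough in terms of $\delta$.

Each of the $K$ seeds contains at most $6\Lambda K$ keys and $60\Lambda^2K\sqrt r$ shifts. Each key
and each shift has $O(\Lambda)$ bits. The $k$ outer shifts take another $2\Lambda k$ bits. \qed

\section{The Threshold: Proofs of Theorems~\ref{th:lower} and~\ref{th:one}}

\subsection{Proof of Theorem~\ref{th:lower}}

\paragraph{The instance.} Divide the $M$ index sequences into $q$ classes of at most
$\lceil M/q\rceil$ sequences each. Divide time into $H/2$ consecutive segments of
$\lfloor n/(2\lceil M/q\rceil)\rfloor$ queries each. Let $A_{s,k}$ be the set of indices that occur in
segment $k$ of some sequence of class $s$, and let $A_{s,k}=\emptyset$ for $k>H/2$. Then
$|A_{s,k}|\le n/2$.

Give each class $s$ its own block of $d_0$ coordinates, and write $x_s$ for that block of $x$. In each
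block, independently, draw a uniformly random orthonormal system $v_1,\dots,v_H$; we omit $s$ from
this notation. For $z\in\R^{d_0}$ put $\xi_0(z)=1$, and $\xi_k(z)=\langle v_k,z\rangle$ for
$1\le k\le H$. \emph{Link $k$} is the constraint
\[
\xi_{k-1}(z)-\xi_k(z)\le\frac1{4H}.
\]
Let $\cK_{s,i}$ be the set of all $z$ with $\|z\|\le\sqrt H$ that satisfy every link $k$ with
$i\notin A_{s,k}$. Define
\[
f_i(x)\eqdef\frac{\kappa\mu}2\sum_{s=1}^q\dist(x_s,\cK_{s,i})^2 .
\]
Each $\cK_{s,i}$ is closed and convex, and it contains $v_1+\dots+v_H$. So $f_i$ is convex and
$\kappa\mu$-smooth. Its value, gradient and proximal points at $x$ are determined by $x$ and the
projections of the blocks $x_s$ onto the sets $\cK_{s,i}$.

\paragraph{The solution.} The objective is a sum over the blocks, and its minimizer $x^*$ is zero on
the unused coordinates. Comparing $x_s^*$ with $v_1+\dots+v_H$ gives
\begin{equation}\label{eq:compare}
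\frac\kappa n\sum_i\dist(x_s^*,\cK_{s,i})^2+\|x_s^*\|^2\le H .
\end{equation}
Let $e_k\ge0$ be the amount by which $x_s^*$ violates link $k$. With $v_0=0$, every vector $z$
satisfies $\sum_k\langle v_{k-1}-v_k,z\rangle^2\le4\|z\|^2$. Applying this to the difference between
$x_s^*$ and its projection onto $\cK_{s,i}$, we get
\[
\sum_{k:\,i\notin A_{s,k}}e_k^2\le4\dist(x_s^*,\cK_{s,i})^2 .
\]
Each link belongs to at least half of the components. So \eqref{eq:compare} gives
$\sum_ke_k^2\le8H/\kappa$, and hence $\sum_ke_k\le H\sqrt{8/\kappa}\le\frac14$. We conclude that
\begin{equation}\label{eq:sol}
\xi_k(x_s^*)\ge\tfrac12\ \text{ for all }k,\qquad\|x_s^*\|^2\le H,\qquad\|x^*\|^2\le qH .
\end{equation}

\paragraph{A reference run.} Fix all the randomness of the method, and let $s$ be the class of its
index sequence. Fix also the vectors in all other blocks. Let $\cK_{s,i}^{<k}$ be defined like
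$\cK_{s,i}$, but using only the links with index below $k$. In the \emph{reference run}, the queries of
segment $k$ are answered with $\cK_{s,i}^{<k}$ in place of $\cK_{s,i}$. We regard the output as one
more point of segment $H/2$.

In the reference run, every point $x$ of segment $k$ is a function of $v_1,\dots,v_{k-1}$. Let $V$ be
their span, and let $x_s^\perp$ be the component of $x_s$ orthogonal to $V$. Put $\eta=1/(8H^{3/2})$.
Call $x$ \emph{good} if
\[
|\langle v_l,x_s\rangle|\le\eta\|x_s^\perp\|\qquad\text{for all }l\ge k .
\]
Given $v_1,\dots,v_{k-1}$, each later $v_l$ is uniform on the unit sphere of $V^\perp$. For a uniform
unit vector $v\in\R^D$ and a fixed unit vector $a$, we have
$\Prob(|\langle v,a\rangle|>\eta)\le2e^{-D\eta^2/2}$ \citep[Lemma~2.2]{Ball}. There are at most $nH$
points and $H$ vectors. So all points are good, except with probability at most
\[
2nH^2e^{-(d_0-H)\eta^2/2}\le\tfrac1{20}.
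\]

\paragraph{The real run equals the reference run.} Suppose all points are good. Consider a query to
$f_i$ at $x$ in segment $k$, and let $p$ be the projection of $x_s$ onto $\cK_{s,i}^{<k}$. The
orthogonal reflection in the subspace $V+\R x_s^\perp$ preserves this set and fixes $x_s$. It
therefore fixes $p$, which means that $p\in V+\R x_s^\perp$. Since $x$ is good,
\[
|\xi_l(p)|\le\eta\|p\|\le\frac1{8H}\qquad\text{for all }l\ge k .
\]
So $p$ satisfies every link with index above $k$. Link $k$ is absent from $\cK_{s,i}$, because
$i\in A_{s,k}$. Thus $p\in\cK_{s,i}\subseteq\cK_{s,i}^{<k}$, and $p$ is also the projection of $x_s$
onto $\cK_{s,i}$. By induction over the queries, the two runs coincide.

\paragraph{The output is inaccurate.} Let $\hat x$ be the output, which is good. If
$\|\hat x_s\|>2\sqrt H$, then $\|\hat x-x^*\|^2\ge H$. Otherwise
$\xi_l(\hat x_s)\le2\eta\sqrt H\le\frac14$ for all $l\ge H/2$, and \eqref{eq:sol} gives
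$\|\hat x-x^*\|^2\ge H/32$. In both cases
\[
\|\hat x-x^*\|^2\ge\frac{\|x^*\|^2}{32q}>\epsilon\|x^0-x^*\|^2 .
\]
So the method succeeds with probability at most $1/20$ on the random instance. The same then holds for
some fixed instance. \qed

\subsection{Proof of Theorem~\ref{th:one}}

Here we use Gaussian noise in place of rounding. The coupling argument is of the kind used by
\citet{JKSW}.

\paragraph{The method.} Let $k=\lceil\log(20/\epsilon)\rceil$. Let $m$ and $\tau$ be the smallest
powers of two with $m\ge1200^2k^2\kappa^4d$ and $\tau\ge\sqrt\kappa\,\ell$. Put $N=m\tau$. For $C'$
large enough we have $N\le2n$, so Lemma~\ref{lm:group} applies. Draw one $m$-subsample $S$ of
$(1,\dots,N)$, and always evaluate it in sorted order. By Lemma~\ref{lm:sample}, it takes at most
$2m\tau^2=O(d\kappa^5\ell^4)$ values.

Starting from $y=x^0$, repeat the following step $k$ times. Let $y^+$ be as in Lemma~\ref{lm:prox},
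and let $\sT$ be the operator of the level-$0$ task $((1,\dots,N),-\mu y,y)$. Let $\hat y$ minimize
\[
g_S(x)+\langle\nabla f(y)-\nabla g_S(y),x\rangle+\psi(x)+\tfrac\mu2\|x-y\|^2 .
\]
Compute a point $u$ with $\|u-\hat y\|\le\frac\kappa{\sqrt m}\|y-\hat y\|$. The deterministic
accelerated proximal gradient method \citep{Nes} does this in a fixed number
$O(\sqrt\kappa\log m)=O(\tau)$ of evaluations of $\nabla g_S$. Then move to $u+\gamma\zeta$, where
$\zeta$ is a new standard Gaussian vector and
\[
\gamma\eqdef\frac{\|y-\sT y\|}{8\sqrt d}.
\]
One evaluation of $\nabla g_S$ costs at most $6n/\tau$ component gradients. So each step costs $O(n)$.
The index sequence is determined by $S$.

\paragraph{The ideal chain.} Consider the chain that moves to $y^++\gamma\zeta$ instead. It is
independent of $S$. Lemma~\ref{lm:basic}(a) gives $\gamma^2d\le\|y-y^+\|^2/16$. By
Lemma~\ref{lm:prox},
\[
\Exp\dist(y^++\gamma\zeta,\cX^*)^2\le\dist(y^+,\cX^*)^2+\gamma^2d\le\tfrac12\dist(y,\cX^*)^2 .
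\]
By Markov's inequality, its $k$-th point is an $\epsilon$-solution with probability at least $19/20$.

\paragraph{Coupling.} Fix $y$. If $y=y^+$, both chains stay at $y$, so assume $y\ne y^+$. The
subgradient argument in the proof of Lemma~\ref{lm:epoch}, together with Lemma~\ref{lm:sample} and
$L$-smoothness, gives
\[
\Exp_S\|\hat y-y^+\|^2\le\frac{L^2}{m\mu^2}\|y-y^+\|^2=\frac{4\kappa^2}m\|y-y^+\|^2 .
\]
Since $\kappa\le\sqrt m$, it follows that $\Exp_S\|u-y^+\|\le\frac{5\kappa}{\sqrt m}\|y-y^+\|$. By
Lemma~\ref{lm:basic}(a), $\gamma\ge\|y-y^+\|/(24\kappa\sqrt d)$.

Given $S$ and $y$, the next points of the two chains are Gaussian with covariance $\gamma^2I$. Their
total variation distance is at most $\|u-y^+\|/(2\gamma)$. The mean of this bound over $S$ is at most
\[
60\kappa^2\sqrt{d/m}\le\frac1{20k}.
\]
Couple the two chains maximally at each step for as long as they agree. The probability that they
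first separate at a given step is at most the expected total variation distance at the ideal point.
The ideal point is independent of $S$, so this is at most $1/(20k)$. Hence the chains agree throughout
with probability at least $19/20$, and the method succeeds with probability at least $9/10$. \qed

\end{document}
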